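# Model-Free Reinforcement Learning for Discounted Linear MDPs with Near-Linear Memory and No Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

In a tabular discounted Markov decision process (MDP), optimal regret can be attained along a single trajectory with no more memory than a Q-function. We ask whether such memory remains sufficient under function approximation. In a linear MDP with $d$ features, a Q-function has $d$ parameters, whereas published exploration algorithms store at least a $d\times d$ matrix. We give an algorithm that stores $\widetilde O(d)$ numbers and has regret $T^{1/2+o(1)}$ in every discounted linear MDP. It follows one trajectory and needs no reset, simulator, coverage assumption or mixing assumption. For any fixed $\eta>0$, enlarging the memory by a factor $\widetilde O((d/(1-\gamma))^\eta)$ makes its burn-in time polynomial. The proof rests on a recurrence property of low-rank dynamics, which lets the learner re-measure from the environment the matrices that it cannot store.

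## 1 Introduction

A reinforcement learning (RL) algorithm is called model-free when it keeps little more than a value function in memory (Strehl et al., 2006; Jin et al., 2018). A basic question is how much sample efficiency this restriction costs. For tabular discounted MDPs, Ji and Li (2023) showed that it costs nothing after a burn-in period. With $S$ states and $A$ actions, their algorithm stores $O(SA)$ numbers and attains the minimax regret $\widetilde O(\sqrt{SAT/(1-\gamma)^3})$ without any reset.

Memory matters most in problems that are too large for a table. This paper keeps their protocol and their definition of regret, and replaces the table by $d$ linear features.

### 1.1 Sample Efficiency along a Single Trajectory

A learner with resets can reproduce discarded data by running an old policy again. A learner on a single trajectory has no such guarantee. It may drift between regions on many time scales, and its own exploration may carry it out of the region it was studying. Whatever it forgets may be unavailable when it is next needed.

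### 1.2 Model-Free Methods beyond Tables

In a linear MDP (Yang and Wang, 2019; Jin et al., 2020), the optimal Q-function is described by $d$ numbers. Algorithms for this model are often called model-free, but their exploration bonuses require a $d\times d$ covariance matrix. Most also keep past transitions, to relabel them when the value estimate changes (Table 1). To our knowledge, no published algorithm has sublinear regret in general linear MDPs with $o(d^2)$ memory.

| Algorithm | Model | Resets | Regret in $T$ | Memory |
|---|---|---|---|---|
| Ji and Li (2023) | tabular, discounted | no | $\sqrt T$ | $SA$ |
| Jin et al. (2020); He et al. (2023) | linear, episodic | yes | $\sqrt T$ | $d^2H$ and past data |
| Zanette and Wainwright (2022) | linear, episodic | yes | $\sqrt T$ | $d^3H^2$ |
| Wei et al. (2021); Hong et al. (2025) | linear, average reward | no | $\sqrt T$ | $d^2$ and past data |
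| **This work** | linear, discounted | no | $T^{1/2+o(1)}$ | $d$ |

*Table 1. Logarithmic factors are omitted, and $H$ is the episode length.*

### 1.3 The Cost of Forgetting

The obvious way to save memory is to replace least squares by gradient descent. Regret near $\sqrt T$, however, calls for solving systems whose condition number is of order $T$. Gradient descent then needs polynomially many passes in $T$, and each pass must revisit all relevant regions. For convex feasibility with an adversarial oracle, near-linear memory provably forces such a polynomial dependence on the accuracy (Blanchard, 2024). We show that a low-rank environment repeats itself enough to avoid this barrier.

### 1.4 Summary of Contributions

We study the following question:

> *Under linear function approximation, can a learner with the memory of one Q-function attain nearly optimal dependence on $T$ along a single trajectory?*

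Our algorithm, Q-AnchorMerge, shows that it can.

**Theorem (informal).** *In every discounted linear MDP, $\widetilde O(d)$ memory suffices for regret $T^{1/2+o(1)}$. For fixed $\eta,\zeta>0$, memory $\widetilde O(d^{1+\eta}/(1-\gamma)^\eta)$ suffices for regret $T^{1/2+\zeta}$ once $T$ exceeds a polynomial in $d$, $1/(1-\gamma)$ and $\log A$.*

The proof has three main parts.

1. **A substitute for resets.** Expectations under a restart from a random past moment can be estimated many times in sequence from the rest of the trajectory.
2. **Regression without stored matrices.** After random rounding, these estimates come out exactly the same every time. A preconditioner can therefore be read from the environment entry by entry.
3. **Nested merging.** The knowledge gained in a long stretch of exploration is compressed into a few vectors, recursively.

### 1.5 Related work

**Tabular RL.** Regret-optimal model-free algorithms are due to Zhang et al. (2020) and Li et al. (2021) for episodic MDPs, and to Ji and Li (2023) for discounted ones. He et al. (2021) prove the discounted lower bound. Zamir et al. (2026) give variance-dependent bounds with a stored model. Chen et al. (2026) obtain optimal model-free sample complexity with a generative model.

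**Linear MDPs.** Optimal episodic rates are given by Agarwal et al. (2023) and He et al. (2023), and are refined by Zhao et al. (2026). The closest work on memory is Zanette and Wainwright (2022). They avoid storing data by replaying old policies from the initial distribution, which requires resets.

**Techniques that we borrow.** Playing uncertain actions among those not yet eliminated follows Even-Dar et al. (2006) and Xu et al. (2021). Measuring uncertainty by regression on synthetic labels follows Osband et al. (2018). Our reweighting rule is related to herding (Welling, 2009). Random rounding for exact recomputation comes from Saks and Zhou (1999) and from replicable learning (Impagliazzo et al., 2022). The modular linear algebra is classical, and the nesting resembles the method of Bentley and Saxe (1980).

## 2 Problem Formulation

### 2.1 Infinite-Horizon Discounted Linear MDPs

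The state space $\mathcal S$ is a standard Borel space, and there are $A\ge2$ actions. The discount factor is $\gamma\in(0,1)$, and $H:=1/(1-\gamma)$. A known feature map $\phi$ takes values in the unit ball of $\mathbb R^d$. For an unknown vector $\theta_r$ and an unknown vector $\mu$ of signed measures,
$$r(s,a)=\phi(s,a)^\top\theta_r\in[0,1],\qquad P(\cdot\mid s,a)=\phi(s,a)^\top\mu .$$
Writing $\mu f:=\int f\,d\mu$, we use the standard normalization $\|\theta_r\|\le\sqrt d$ and $\|\mu f\|\le\sqrt d\,\|f\|_\infty$. Taking $f=1$ shows that $\|\phi(s,a)\|\ge d^{-1/2}$.

We write $V^\pi$ for the value of a stationary policy, and $V^\star,Q^\star$ for the optimal value functions. The Bellman operator is $\mathcal TQ:=r+\gamma P\max_aQ(\cdot,a)$. If $0\le Q\le H$, then $\mathcal TQ=\phi^\top\theta$ for some $\theta$ with $\|\theta\|\le H\sqrt d$.

### 2.2 Online Learning with Bounded Memory

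The learner starts at an arbitrary state $s_1$. At step $t$ it may evaluate $\phi(s_t,\cdot)$. It draws $a_t$ from its current stationary policy $\pi_t$, receives $r(s_t,a_t)$, and moves to $s_{t+1}\sim P(\cdot\mid s_t,a_t)$. Earlier observations are available only if they were stored. The learner knows $T$ and a confidence level $\delta\in(0,1)$. Put
$$\iota:=\log\frac{8dHAT}{\delta},\qquad D:=dH\iota .$$
Memory is counted in words, where a word holds one real number or an integer of $O(\iota)$ bits.

### 2.3 Problem: Regret Minimization

Following Ji and Li (2023), we measure performance by
$$\mathrm{Regret}(T):=\sum_{t=1}^T\big(V^\star(s_t)-V^{\pi_t}(s_t)\big).$$

**Notation.** Let $\phi_t:=\phi(s_t,a_t)$. The *Gram matrix* of a stretch of the trajectory is $X=\sum_t\phi_t\phi_t^\top$, and
$$b_X(s,a):=\|\phi(s,a)\|_{(I+X)^{-1}} .$$
The letter $C$ denotes universal constants, and $\widetilde O$ hides powers of $\iota$.

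## 3 Algorithm

The algorithm has one free parameter, an integer cache size $k$. The other parameters are listed in Section 3.5.

### 3.1 Review: Confidence brackets and action elimination

A *bracket* is a pair $B=(\underline Q,\overline Q)$ with $0\le\underline Q\le Q^\star\le\overline Q\le H$. Let $\underline V$ and $\overline V$ be the maxima of these functions over actions. We write $B'\subseteq B$ if $B'$ is at least as tight as $B$ everywhere. Define
$$W_B(s,a):=(\overline Q-\underline Q)(s,a)\,\mathbb 1\{\overline Q(s,a)\ge\underline V(s)\},\qquad F_B(s):=\Big(\sum_aW_B(s,a)^\beta\Big)^{1/\beta}.$$
Thus $W_B$ is the width at actions that may still be optimal, and $F_B$ is a soft maximum of these widths. The associated policy is
$$\pi_B(a\mid s)\propto W_B(s,a)^{\beta-1}.$$
If $F_B(s)=0$, it plays a maximizer of $\overline Q(s,\cdot)$.

### 3.2 Nested runs with slow switching

> **Algorithm 1: Q-AnchorMerge.** Call Run$(J,(0,H))$ repeatedly.
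>
> **Run$(0,B)$.** Follow $\pi_B$ until the sum of $F_B(s_{t+1})$ over this run reaches $M$.
>
> **Run$(j,B)$ for $j\ge1$.** Perform $k$ *rounds*, each as follows.
> 1. Execute Run$(j-1,B)$ a total of $L+1$ times in a row.
> 2. Meanwhile execute Merge$(j,B)$, which observes these runs and never acts.
> 3. If Merge has finished by the end of the round, replace $B$ by its output.

A run has its own copy of $B$ and discards everything it learned when it returns. Every run is also stopped once it has lasted $T$ steps. This limit has no effect on the first $T$ steps and serves only the analysis.

### 3.3 Querying an anchor without resets

Number the runs of a round $e=0,\dots,L$. For $e\ge1$, let $x_e$ be the last feature vector of run $e-1$. The initial state of run $e$ has law $x_e^\top\mu$, so the law of the whole run is linear in $x_e$.

Merge draws $\tau$ uniformly from $\{2,\dots,L\}$ and stores the *anchor* $x_*:=x_\tau$. It estimates the mean of a statistic $Z$ of a run started from $x_*$ by reweighting the runs $\tau+1,\tau+2,\dots$

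> **Algorithm 2: Query$(Z)$.** Set $z=0$ and $\mathrm{count}=0$, and repeat the following.
> 1. While $\mathrm{count}<n$ and $z^\top x_*\le1$, add $x_*$ to $z$ and add $1$ to count.
> 2. If $\mathrm{count}=n$, return $\frac1n\sum_ec_eZ(\text{run }e)$, summed over the runs used by this query.
> 3. Otherwise use the next run $e$. Set $c_e=z^\top x_e$, and replace $z$ by $z-c_ex_e$.

The sum is accumulated online. The weights, and the division of runs among queries, do not depend on $Z$.

### 3.4 Regression with matrices that are never stored

Merge uses $p$ preconditioning stages $i=0,\dots,p-1$. Let $\lambda_i:=T^{1-i/p}$ and $R_0:=I$. Stage $i$ has a matrix $\widehat Y_i$, from which we define
$$C_i:=\xi(\widehat Y_i+\xi I)^{-1},\qquad R_{i+1}:=R_iC_i,\qquad G_i:=\frac{R_{i+1}R_i^\top}{\xi\lambda_i}.\tag{1}$$
None of these matrices is stored. They are accessed as follows.

**Setting up stage $i$.** Draw an offset $o_i$ uniformly from $[0,1)$, and draw $g_{i,1},\dots,g_{i,m}\sim\mathcal N(0,I)$. Store $o_i$ and the vectors $R_ig_{i,l}$. A run with Gram matrix $X$ *passes test $i$* if
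$$\frac1m\sum_l(R_ig_{i,l})^\top X(R_ig_{i,l})\le2\lambda_i.\tag{2}$$

**Reading an entry of $\widehat Y_i$.** Compute the two corresponding columns $v,v'$ of $R_i$. Query the statistic $\mathbb 1\{\text{pass test }i\}\,v^\top Xv'/\lambda_i$. Clip the answer $y$ to $[-5,5]$, and return $h\lfloor y/h+o_i\rfloor$.

**Multiplying by $C_i$.** We will have $\xi=4dh$, so $C_i$ is $4d$ times the inverse of the integer matrix $\widehat Y_i/h+4dI$. Compute its entries one at a time by Cramer's rule in modular arithmetic (Appendix B.2). Re-read entries of $\widehat Y_i$ whenever they are needed. When several vectors are multiplied together, each computed entry is applied to all of them. Products with $R_i$ and $G_i$ are compositions of such products.

**Regression.** Given labels $y_t$, start from $\theta_0=0$ and set, for $i=0,\dots,p-1$,
$$\theta_{i+1}=\theta_i+G_i\cdot\mathrm{Query}\Big(\mathbb 1\{\text{pass test }i\}\Big[\sum_{t\in\text{run}}\phi_t(y_t-\phi_t^\top\theta_i)+v_{\rm run}\Big]\Big).\tag{3}$$
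Each regression runs $m+2$ copies of (3) together, on the same runs and with the same matrix products.

- Two copies use the real labels $y_t=r(s_t,a_t)+\gamma V(s_{t+1})$, with $V=\overline V$ and $V=\underline V$, and take $v_{\rm run}=0$. Their outputs are $\overline\theta$ and $\underline\theta$.
- The other $m$ copies use synthetic labels $y_t=\phi_t^\top g+\omega_t$. Here $g$, the $\omega_t$ and the $v_{\rm run}$ are standard Gaussians, drawn independently for each copy. Copy $l$ outputs its error $w_l:=\theta_p-g$.

The estimated uncertainty is $\widehat\sigma:=\big(\frac2m\sum_l(\phi^\top w_l)^2\big)^{1/2}$.

> **Algorithm 3: Merge$(j,B)$,** where $B=(\underline Q_B,\overline Q_B)$. Wait for the anchor, and set up stages $0,\dots,p-1$ in order. Start from $(\underline Q,\overline Q)=B$. Perform $N$ regressions, each followed by
> $$\overline Q\leftarrow\min\{\overline Q_B,\ \phi^\top\overline\theta+2\Gamma_j\widehat\sigma\},\qquad\underline Q\leftarrow\max\{\underline Q_B,\ \phi^\top\underline\theta-2\Gamma_j\widehat\sigma\}.\tag{4}$$
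> Output $(\underline Q,\overline Q)$.

The output is described by $B$ and $m+2$ further vectors. If an expression is ever undefined, as with a zero determinant, the algorithm substitutes a fixed default.

### 3.5 Parameters

Let $c_0,c_1,c_2$ be sufficiently large universal constants, chosen in this order. Set
$$\beta=\lceil2H\log A\rceil,\quad J=\Big\lceil\frac{c_0\log D}{\log(k/2)}\Big\rceil,\quad p=\Big\lceil\sqrt{\tfrac{\log T}{\log D}}\Big\rceil,\quad N=\lceil H\log(4H\sqrt{dT})\rceil,$$
$$\xi=\frac{T^{-1/p}}{200dp},\quad h=\frac\xi{4d},\quad q=\lceil D^{c_1p}\rceil,\quad n=\Big\lceil\frac{10^9p^3d^5q}{h^2}\Big\rceil,\quad L=10^{11}d^3nq,$$
$$m=\lceil c_2\iota\rceil,\quad\Gamma=c_2H\sqrt{d\iota L},\quad\Gamma_j=4^{(p+2)(J-j)}\Gamma,\quad M=560H\Gamma_0\sqrt{dT\iota}.$$
Merge makes at most $q$ queries (Appendix B.2). For $T\ge D$ we have
$$p\le\iota,\qquad J\le C\iota,\qquad\log L\le C\sqrt{\log D\log T}\le C\iota.\tag{5}$$

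## 4 Main Results

**Theorem 1.** *Let $T\ge D$ and $20\le k\le20D$. In every discounted linear MDP and from every initial state, Algorithm 1 uses $O(kd\iota^3)$ words of memory. With probability at least $1-\delta$, it achieves*
$$\mathrm{Regret}(T)\le\sqrt T\cdot\exp\Big(C\,\frac{\log D}{\log k}\sqrt{\log D\,\log T}\Big).$$

**Near-optimal regret with the memory of a Q-function.** With $k=20$, the memory is $O(d\iota^3)$ and the regret is at most
$$\sqrt T\,\exp\Big(C\sqrt{\log^3D\,\log T}\Big)=T^{1/2+o(1)}.$$
The $o(1)$ is uniform over all MDPs with the given $d$, $\gamma$ and $A$. The exponent $1/2$ cannot be improved even in the tabular case (He et al., 2021).

**Burn-in time.** Fix $\eta,\zeta\in(0,1)$. With $k=\lfloor20D^\eta\rfloor$, the memory is $\widetilde O(d^{1+\eta}H^\eta)$, and
$$\mathrm{Regret}(T)\le T^{1/2+\zeta}\qquad\text{whenever}\quad T\ge D^{C/(\eta\zeta)^2}.$$
This threshold is polynomial in $d$, $H$ and $\log(A/\delta)$. With $k=20$, the threshold is $\exp(C\zeta^{-2}\log^3D)$, which is quasi-polynomial.

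**Policy switches.** The policy changes only between level-0 runs. On the event of the theorem, there are $T^{o(1)}$ such runs.

## 5 Analysis Overview

### 5.1 Additional notation

**The error of a regression.** Consider one copy of (3) whose labels have conditional mean $\phi_t^\top\theta^*$. Its error $\varepsilon_i:=\theta_i-\theta^*$ satisfies
$$\varepsilon_{i+1}=\varepsilon_i+G_i\sum_e\alpha_e(\chi_e-X_e\varepsilon_i),\qquad\alpha_e:=\frac{c_e}n\mathbb 1\{\text{run $e$ passes test }i\}.\tag{6}$$
Here $X_e$ is the Gram matrix of run $e$, and $\chi_e:=\sum_t\phi_t(y_t-\phi_t^\top\theta^*)+v_{\rm run}$. Therefore
$$\varepsilon_p=\mathcal L\Big(\varepsilon_0,\big((I+X_e)^{-1/2}\chi_e\big)_e\Big)$$
for a linear map $\mathcal L$ that is common to all copies and does not involve the labels. This holds even if reads are inconsistent, since $G_i$ then stands for the linear map actually applied.

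Put $\sigma:=\|\mathcal L^\top\phi\|$. For a synthetic copy, the argument of $\mathcal L$ is standard Gaussian. Given the observed features and $\mathcal L$, the variables $\phi^\top w_l$ are thus independent $\mathcal N(0,\sigma^2)$.

**The repaired algorithm.** We analyze a version of the algorithm that makes three pointwise projections before each update (4):

- $\widehat\sigma$ onto $[\sigma,2\sigma]$;
- $\phi^\top\overline\theta$ onto $[\mathcal T\overline Q-\Gamma\sigma,\ \mathcal T\overline Q+\Gamma\sigma]$;
- $\phi^\top\underline\theta$ onto $[\mathcal T\underline Q-\Gamma\sigma,\ \mathcal T\underline Q+\Gamma\sigma]$.

In this version the second argument of the minimum in (4) always lies in
$$[\mathcal T\overline Q+\Gamma_j\sigma,\ \ \mathcal T\overline Q+5\Gamma_j\sigma].\tag{7}$$
The mirror statement holds for the maximum. In particular, every iterate is a bracket.

**Closures.** For a bracket $B=(\underline Q,\overline Q)$ and a bounded function $b\ge0$, let $B[b]=(\underline Q',\overline Q')$ solve
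$$\overline Q'=\min\{\overline Q,\mathcal T\overline Q'+b\},\qquad\underline Q'=\max\{\underline Q,\mathcal T\underline Q'-b\}.$$
Both maps are monotone contractions, so $B[b]$ is a well-defined bracket contained in $B$. It is the bracket that planning with one-step accuracy $b$ would produce.

**Chains.** A pair of brackets $B\supseteq B'$ is a *step* if there is a vector $x$ with $\|x\|\le T$ such that $x^\top\mu$ is a nonnegative measure and
$$x^\top\mu F_B\ge1,\qquad x^\top\mu(F_B-F_{B'})\ge\frac{x^\top\mu F_B}{4H\beta}.\tag{8}$$
A *chain of length $u$* is a sequence $B_0\supseteq\dots\supseteq B_u$ in which each consecutive pair is a step. Tightening the last bracket preserves a chain. A run is *quick* if it lasts fewer than $T$ steps.

### 5.2 Proof overview for Theorem 1

The first lemma justifies the repair. All later lemmas concern the repaired algorithm, conditionally on any history before the run or round in question.

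**Lemma 1.** *(a) If a regression uses only data from a stretch with Gram matrix $X$, then $\sigma\ge b_X$.*

*(b) The original and repaired algorithms can be coupled so that, with probability at least $1-\delta/2$, their first $T$ steps coincide and their regrets differ by at most $1$.*

The next lemma replaces resets. It assumes nothing about mixing.

**Lemma 2.** *(a) With probability at least $0.98$, a round contains enough runs to finish $q$ successive queries.*

*(b) Let $Y$ be a matrix-valued function of the features of a run, with $\|Y\|_F\le4$. It may depend on $x_*$ and on randomness independent of the runs. Let $\overline Y$ be its mean for a run whose initial state has law $x_*^\top\mu$. For any fixed query, the average $\widetilde Y=\frac1n\sum_ec_eY(\text{run }e)$ satisfies*
$$\mathbb E\big[\|\widetilde Y-\overline Y\|_F^2\,\mathbb 1\{\text{the query finishes}\}\big]\le192d/n .$$

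To describe what Merge achieves, we introduce a *ghost run*. This is an independent copy of Run$(j-1,B)$ whose initial state has law $x_*^\top\mu$. It exists only in the analysis.

**Lemma 3.** *Let $X^\circ$ be the Gram matrix of the ghost run. With probability at least $0.94$, Merge$(j,B)$ finishes and its output is contained in $B[\Gamma_{j-1}b_{X^\circ}]$.*

One merge therefore captures the progress of an entire lower-level run, and progress multiplies across levels.

**Lemma 4.** *Let $X$ be the Gram matrix of Run$(j,B)$. With probability at least $0.9$, either the run is not quick, or there is a chain of length at least $(k/2)^j$ from $B$ to $B[\Gamma_jb_X]$.*

**Lemma 5.** *Every chain has length at most $CdH^4\iota^3<D^{c_0}$.*

Since $(k/2)^J\ge D^{c_0}$, a top-level run is quick with probability at most $0.1$. A few top-level runs thus cover all $T$ steps. Each contains at most $(k(L+1))^J$ level-0 runs, and each of those contributes $O(HM)$ to the regret. Appendix B gives the details.

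## 6 Discussion

Memory nearly linear in the number of features suffices for regret $T^{1/2+o(1)}$ in discounted linear MDPs, even without resets.

The bound is not minimax-optimal. It carries a factor $T^{o(1)}$, its dependence on $d$ and $H$ is far from that of algorithms with unrestricted memory, and its constants are impractically large. We have not shown that these losses are necessary. The main remaining question is whether $\widetilde O(d)$ memory and polynomial burn-in time can be achieved together.

## A Supporting Lemmas

### A.1 A dominating measure

**Lemma 6.** *There is a measure $\nu$ of mass at most $2d$ with $P(\cdot\mid s,a)\le\nu$ for all $(s,a)$.*

*Proof.* We use a barycentric spanner (Awerbuch and Kleinberg, 2008). Choose features $\phi(s^i,a^i)$ that form a basis of the span of all features, with absolute determinant at least half the supremum. By Cramer's rule, every feature is a combination of these with coefficients in $[-2,2]$. Take $\nu=2\sum_iP(\cdot\mid s^i,a^i)$. ∎

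### A.2 Widths

**Lemma 7.** *Let $B'\subseteq B$ be brackets, and fix a state. Write $W,F,\pi$ for the quantities of $B$, and $W',F'$ for those of $B'$. Then:*

1. *$\overline V-\underline V\le F\le2H$, and every action played by $\pi$ has $V^\star-Q^\star\le2F$;*
2. *$\mathbb E_\pi W\ge(1-\frac1{2H})F$;*
3. *$W'\le W$, and $\beta(F-F')\ge\mathbb E_\pi(W-W')$.*

*Proof.* The choice of $\beta$ gives $A^{-1/\beta}\ge1-\frac1{2H}$. Hence $F\le A^{1/\beta}H\le2H$.

A maximizer of $\overline Q$ has $W\ge\overline V-\underline V$. A played action $a$ has $\overline Q(a)\ge\underline V$, so
$$V^\star-Q^\star(a)\le(\overline V-\underline V)+(\overline Q-\underline Q)(a)\le2F.$$
This proves item 1. The inequality $W'\le W$ is immediate from the definition, and the remaining claims are trivial if $F=0$.

Otherwise, comparing norms gives $F^{\beta-1}\le\sum_aW^{\beta-1}\le A^{1/\beta}F^{\beta-1}$. The upper bound yields item 2. The lower bound yields item 3, because
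$$\beta F^{\beta-1}(F-F')\ge\sum_a(W^\beta-W'^\beta)\ge\sum_aW^{\beta-1}(W-W')\ge F^{\beta-1}\mathbb E_\pi(W-W').\qquad∎$$

### A.3 Concentration

We use the following published facts.

**Gaussian quadratic forms** (from Laurent and Massart, 2000, Lemma 1). If $\Sigma\succeq0$ and $g_1,\dots,g_m$ are independent standard Gaussian vectors, then
$$\Pr\Big(\tfrac1m\textstyle\sum_lg_l^\top\Sigma g_l\notin[\tfrac12\operatorname{tr}\Sigma,\ 2\operatorname{tr}\Sigma]\Big)\le2e^{-m/16}.\tag{9}$$

**Self-normalized sums** (Abbasi-Yadkori et al., 2011, Theorem 1 and Lemma 11). Let $\phi_t$ be predictable with $\|\phi_t\|\le1$, and let $X_t=\sum_{u\le t}\phi_u\phi_u^\top$. Let $\upsilon_t$ be martingale differences with $|\upsilon_t|\le H$. With probability at least $1-\delta'$, for all $t\le T$,
$$\Big\|\sum_{u\le t}\phi_u\upsilon_u\Big\|^2_{(I+X_t)^{-1}}\le H^2\big(d\log(1+T)+2\log(1/\delta')\big).\tag{10}$$
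Moreover, deterministically,
$$\sum_{t\le T}\|\phi_{t+1}\|^2_{(I+X_t)^{-1}}\le2d\log(2+T).\tag{11}$$

## B Proof of Theorem 1

### B.1 Regret

Consider the repaired algorithm. By Lemmas 4 and 5, each top-level run is quick with conditional probability at most $0.1$. With probability at least $1-\delta/4$, one of the first $\lceil\log_{10}(4/\delta)\rceil\le\iota$ top-level runs therefore lasts $T$ steps. In that case the number $U$ of level-0 runs begun by time $T$ satisfies
$$U\le\iota\,(k(L+1))^J.$$

Let $\Delta_t:=V^\star-V^{\pi_t}\in[0,H]$, and let $B_t$ be the bracket in use at step $t$. The Bellman equation and Lemma 7 give
$$\Delta_t(s_t)\le2F_{B_t}(s_t)+\gamma\,\mathbb E[\Delta_t(s_{t+1})\mid s_t,\pi_t].$$
By the stopping rule, $F_{B_t}(s_t)$ sums to at most $M+2H$ over a level-0 run. The function $\Delta_t$ does not change within such a run, so
$$\sum_t\Delta_t(s_{t+1})\le\sum_t\Delta_t(s_t)+HU.$$
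Sum over $t$ and apply the Azuma–Hoeffding inequality. With probability at least $1-\delta/4$,
$$(1-\gamma)\,\mathrm{Regret}(T)\le U(2M+5H)+H\sqrt{2T\iota}.$$

By (5) and the parameter choices, each of $H$, $\iota$, $U$ and $M/\sqrt T$ is at most $\exp(CJ\sqrt{\log D\log T})$. Also $J\le C\log D/\log k$. This proves the bound for the repaired algorithm, and Lemma 1(b) transfers it to Algorithm 1.

### B.2 Memory and number of queries

**One product.** The entries of $\widehat Y_i/h+4dI$ are integers of $O(\iota)$ bits. By Hadamard's inequality, its determinant and minors have $O(d\iota)$ bits, so each fits in $O(d)$ words.

We compute a determinant modulo $O(d\iota)$ primes larger than $d$, each of $O(\iota)$ bits. The residues are combined one at a time by Chinese remaindering. Modulo one prime, we obtain the traces of the first $d$ powers by applying the matrix repeatedly to each basis vector. Newton's identities then give the determinant. This takes $O(d)$ words and at most $d^4$ reads.

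A product with $C_i$ thus takes at most $\varrho:=Cd^7\iota$ reads. It needs $O(d)$ words beyond its inputs and outputs.

**Queries.** Let $q_i$ bound the number of queries in one read at stage $i$. The read computes two columns of $R_i$, so we may take
$$q_i=1+2\varrho\sum_{i'<i}q_{i'}=(1+2\varrho)^i.$$
Apart from the work inside reads, Merge performs $O(Np^2)$ products and $Np$ queries. Its total is at most $D^{c_1p}\le q$.

**Memory.** Each level stores:

- at most $k$ outputs of Merge, each with $m+2$ vectors;
- $pm$ test vectors and $O(m)$ working vectors;
- a recursion stack of depth $p$, with $O(d)$ words per frame.

The total is $O(J(k+p)md)=O(kd\iota^3)$. ∎

## C Proof of Lemma 1

**Part (a).** Condition on the features and on $\mathcal L$. In a synthetic copy, $\theta_p$ is a function of the labels $\phi_t^\top g+\omega_t$ and of noise independent of $g$. Given these labels, $g$ has covariance $(I+X')^{-1}$, where $X'\preceq X$ is the Gram matrix of the data used. No estimator has mean squared error below the conditional variance. Hence
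$$\sigma^2=\mathbb E\big(\phi^\top(\theta_p-g)\big)^2\ge\phi^\top(I+X')^{-1}\phi\ge b_X^2 .$$

**Part (b).** Run both algorithms with the same randomness, and consider the repaired one. Every query uses at least one run, since $\|x_*\|^2\ge1/d$ and $n>d+1$. By time $T$, the merges have therefore observed at most $JT$ runs and finished at most $JT$ regressions.

*Step 1: the estimates need no repair.* The value functions defining the real labels are fixed before their regression starts. Apply (10), with $\delta'=\delta/(8JT)$, to both real label sequences in every run. With probability at least $1-\delta/4$, all of them satisfy
$$\|\chi_e\|^2_{(I+X_e)^{-1}}\le CH^2d\iota.$$
The argument of $\mathcal L$ then has squared norm at most $H^2d+CLH^2d\iota\le\Gamma^2$. By Cauchy–Schwarz, $|\phi^\top\varepsilon_p|\le\Gamma\sigma$ everywhere.

*Step 2: repairs of $\widehat\sigma$ are not encountered.* Call a state *bad* for a regression if $\widehat\sigma\notin[\sigma,2\sigma]$ at some action there. By (9), any fixed state is bad with probability at most $\epsilon_0:=2Ae^{-m/16}$. The same bound holds for the state occupied when the regression ends, because that state is independent of the regression's synthetic Gaussians.

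Let $E$ be the union of the bad sets. Fubini's theorem gives $\mathbb E\,\nu(E)\le2dJT\epsilon_0$. By Lemma 6, each later state falls in an already determined set with conditional probability at most the $\nu$-measure of that set. Hence the probability of ever meeting a bad state of a finished regression is at most $JT\epsilon_0(1+2dT)$. Outside this event and the failure event of Step 1, the two algorithms act identically.

*Step 3: the values are close.* The two versions of $\pi_t$ then agree at $s_t$ and outside $E$. By Lemma 6, their values at $s_t$ differ by at most $H^2\nu(E)$. By Markov's inequality, $TH^2\nu(E)\le1$ except with probability $2dJT^2H^2\epsilon_0$.

For large $c_2$, the failure probabilities in Steps 2 and 3 sum to at most $\delta/4$. ∎

## D Proof of Lemma 2

Within a query, each addition of $x_*$ raises $\|z\|^2$ by at most $3$. Each run lowers it by at least $c_e^2$. Therefore, at all times,
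$$\|z\|^2+\sum_ec_e^2\le3n.\tag{12}$$

### D.1 Proof of part (a)

The bracket is fixed during the round, and each run uses fresh randomness. Hence $x_1,\dots,x_{L+1}$ is a time-homogeneous Markov chain, independent of $\tau$.

Start a run from the measure $\nu$ of Lemma 6, and let $\nu'$ be the resulting measure of its last feature. Then $\nu'$ has mass at most $2d$, and the chain has a transition density $\kappa\le1$ with respect to $\nu'$.

Let $\Sigma_e:=\mathbb E[x_ex_e^\top\mid x_{e-1}]$. Say that time $e$ *covers* a vector $x$ if $xx^\top\preceq200d\,\Sigma_e$. Put $K:=120000\,dnq$.

*Step 1: the anchor is covered many times.* The vector $x_e$ lies in the range of $\Sigma_e$ almost surely, and $\mathbb E[x_e^\top\Sigma_e^+x_e]\le d$. So time $e$ covers $x_e$ except with probability $1/200$.

For $2\le e\le L$, define
$$E_e:=\{x:\ \text{time $e$ covers $x$, and fewer than $K$ times in }[e+2,L]\text{ cover }x\}.$$
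A fixed $x$ belongs to $E_e$ only if $e$ is among the last $K+1$ times that cover it. Thus
$$\sum_e\nu'(E_e)\le2d(K+1).$$

The set $E_e$ depends on the chain only through $(x_{e'})_{e'\ne e}$. Given those variables, $x_e$ has the density
$$x\mapsto\frac{\kappa(x_{e-1},x)\,\kappa(x,x_{e+1})}{\kappa_2(x_{e-1},x_{e+1})},$$
where $\kappa_2$ is the two-step density. Since $\nu'$ has mass at most $2d$, the denominator is below $1/(400d)$ with probability at most $1/200$. Consequently,
$$\Pr(x_e\in E_e)\le\tfrac1{200}+400d\,\mathbb E\,\nu'(E_e).$$
Now average over $e=\tau$. The probability that fewer than $K$ times in $[\tau+2,L]$ cover $x_*$ is at most
$$\frac2{200}+\frac{800d^2(K+1)}{L-1}\le\frac3{200}.$$

*Step 2: covering times finish the queries.* Suppose that a query uses run $e$. The current $z$ is determined by $\tau,x_1,\dots,x_{e-1}$, and it satisfies $z^\top x_*>1$. If time $e$ covers $x_*$, then
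$$\mathbb E[c_e^2\mid\tau,x_1,\dots,x_{e-1}]=z^\top\Sigma_ez\ge\frac1{200d}.$$
By (12), the first $q$ queries have $\sum_ec_e^2\le3nq$ in total. They therefore use at most $600dnq$ covering times in expectation. By Markov's inequality, they use $K$ or more with probability at most $1/200$.

If the queries do not finish, they use every run after $\tau$. Together with Step 1, this bounds the failure probability by $4/200$.

### D.2 Proof of part (b)

The conditional mean of $Y(\text{run }e)$ is $\mathcal Mx_e$ for a linear map $\mathcal M$. The normalization of $\mu$ gives $\|\mathcal Mz\|_F\le4\sqrt d\,\|z\|$ for every $z$.

When the query finishes, $\sum_ec_ex_e=nx_*-z$. Hence
$$\widetilde Y-\overline Y=\frac1n\sum_ec_e\big(Y(\text{run }e)-\mathcal Mx_e\big)-\frac{\mathcal Mz}n .$$
Each $c_e$ is known before run $e$ begins, so the sum is a martingale. By (12), the first term has second moment at most $48/n$, and the second has squared norm at most $48d/n$. The claim follows. ∎

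## E Proof of Lemma 3

**Step 1: the matrices that the reads should return.** Fix $x_*$, the offsets and the vectors $g_{i,l}$. We define target matrices by induction on $i$, starting from $R_0=I$. For a run with Gram matrix $X$, put
$$t_i:=\operatorname{tr}(R_i^\top XR_i),\qquad I_i:=\mathbb 1\{\text{(2) holds and }t_i\le4\lambda_i\},\qquad Y_i:=I_i\,R_i^\top XR_i/\lambda_i .$$
Then $\|Y_i\|_F\le4$. Let $\overline Y_i$ be the mean of $Y_i$ over the ghost run. Let $\widehat Y_i:=h\lfloor\overline Y_i/h+o_i\rfloor$ entrywise, and define $C_i$ and $R_{i+1}$ by (1).

The matrix $\widehat Y_i$ is symmetric, and $\|\widehat Y_i-\overline Y_i\|\le dh=\xi/4$. It follows that
$$0\prec C_i\preceq2I,\qquad\|R_i\|\le2^i,\qquad C_i\overline Y_iC_i\preceq C_i(\widehat Y_i+\xi I)C_i\preceq2\xi I.\tag{13}$$

**Step 2: all reads return them.** Let $h':=h/(200pd^2)$, and consider four events.

1. The first $q$ queries finish. By Lemma 2(a), this fails with probability at most $0.02$.
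2. For each of these queries that finishes and each $i$, the weighted average $\widetilde Y_i$ is within $h'$ of $\overline Y_i$ in Frobenius norm. By Lemma 2(b), this fails with probability at most $192pqd/(nh'^2)\le0.01$.
3. For each $i$, every entry of $\overline Y_i/h+o_i$ is farther than $h'/h$ from the integers. Since $o_i$ is independent of $\overline Y_i$, this fails with probability at most $2pd^2h'/h=0.01$.
4. For each $i$ and every run, including the ghost, the left side of (2) lies in $[t_i/2,2t_i]$. The $g_{i,l}$ are independent of $R_i$ and of the runs. By (9) and (5), this fails with probability at most $2p(L+2)e^{-m/16}\le0.01$.

On event 4, a run passes test $i$ exactly when $I_i=1$. Now induct over the queries. If all earlier reads were correct, the algorithm holds the correct test vectors and columns of $R_i$. Events 2 and 3 then make the next read correct. So on these four events, the algorithm computes with exactly the matrices of Step 1.

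**Step 3: the last preconditioner controls the ghost.** For the ghost run, (13) gives
$$\mathbb E[I_i\,t_{i+1}]=\lambda_i\operatorname{tr}(C_i\overline Y_iC_i)\le2d\xi\lambda_i=\frac{\lambda_{i+1}}{100p}.$$
Except with probability $0.01$, therefore, $I_i=1$ implies $t_{i+1}\le\lambda_{i+1}$ for every $i$. On event 4, $t_i\le\lambda_i$ implies $I_i=1$. Since $t_0\le T=\lambda_0$, we obtain $t_p\le\lambda_p=1$.

Thus $R_p^\top(I+X^\circ)R_p\preceq2\cdot4^pI$, which is equivalent to
$$R_pR_p^\top\preceq2\cdot4^p(I+X^\circ)^{-1}.\tag{14}$$
The failure probabilities so far sum to $0.06$. We work on the remaining event.

**Step 4: every regression is accurate.** Consider a synthetic copy, and write $\varepsilon_i=R_iu_i$. Since $R_i=R_{i+1}(I+\widehat Y_i/\xi)$, the recursion (6) becomes
$$u_{i+1}=\Big(I+\frac{\widehat Y_i-\widetilde Y_i}\xi\Big)u_i+\frac1{\xi\lambda_i}\sum_e\alpha_eR_i^\top\chi_e .$$
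The matrix in parentheses has norm at most $3/2$. Given the features, the $\chi_e\sim\mathcal N(0,I+X_e)$ are independent of one another and of $u_i$. By (12), $\sum_e\alpha_e^2\le3/n$. The covariance of the last term therefore has norm at most
$$\frac3n\cdot\frac{4^i+4\lambda_i}{\xi^2\lambda_i^2}\le4^i .$$
Since $\operatorname{Cov}(u_0)=I$, induction gives $\operatorname{Cov}(u_i)\preceq4^iI$. With (14), we conclude that
$$\sigma\le2^p\|R_p^\top\phi\|\le\sqrt2\cdot4^p\,b_{X^\circ}.$$

**Step 5: value iteration enters the closure.** Put $b:=\Gamma_{j-1}b_{X^\circ}$. Then $5\Gamma_j\sigma\le b/2$ and $b\ge(2dT)^{-1/2}$.

Let $\overline Q'$ be the upper function of $B[b]$. Let $\overline Q_u$ be the upper iterate after $u$ regressions, and put $\epsilon_u:=\sup(\overline Q_u-\overline Q')_+$. By (7),
$$\overline Q_{u+1}\le\min\{\overline Q_B,\ \mathcal T\overline Q'+\gamma\epsilon_u+b/2\}.$$
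Hence $\epsilon_{u+1}\le\gamma\epsilon_u$, and $\epsilon_{u+1}=0$ once $\gamma\epsilon_u\le\inf b/2$. The choice of $N$ gives
$$\gamma\epsilon_{N-1}\le\gamma^NH\le\frac1{4\sqrt{dT}}\le\frac{\inf b}2.$$
So $\epsilon_N=0$. The argument for the lower function is symmetric. ∎

## F Proof of Lemma 4

We use induction on $j$.

### F.1 Level zero

Number the steps of the run $t=1,\dots,t_*$, where $t_*\le T$ is a stopping time. Write $z_t=(s_t,a_t)$, and append a fictitious action $a_{t_*+1}$ drawn from $\pi=\pi_B$. For a function $f$ of state–action pairs, let $P^\pi f(z_t):=\mathbb E[f(z_{t+1})\mid z_t]$.

Put $B':=B[\Gamma_0b_X]$, $F:=F_B$ and $f:=PF\in[0,2H]$. We verify (8) for $x:=\sum_{t\le t_*}\phi_t$. Clearly $\|x\|\le T$, and $x^\top\mu$ is a nonnegative measure. Write
$$\Phi:=x^\top\mu F=\sum_tf(z_t).$$

The definition of the closure and item 1 of Lemma 7 give $W_{B'}\le\gamma f+2\Gamma_0b_X$. Items 2 and 3 then give
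$$\begin{aligned}\beta\,x^\top\mu(F-F_{B'})&\ge\sum_tP^\pi(W_B-W_{B'})(z_t)\\&\ge\frac\Phi{2H}+\gamma\sum_t(f-P^\pi f)(z_t)-2\Gamma_0\sum_tP^\pi b_X(z_t).\end{aligned}\tag{15}$$
Define the total error
$$\Xi:=\Big|\sum_t\big(F(s_{t+1})-f(z_t)\big)\Big|+\Big|\sum_t(f-P^\pi f)(z_t)\Big|+2\Gamma_0\sum_tP^\pi b_X(z_t).$$
We bound the means of its three terms.

- The first sum is a stopped martingale whose increments have variance at most $H^2$. Its mean absolute value is at most $H\sqrt T$.
- The second sum is $f(z_1)-f(z_{t_*+1})$ plus a martingale of the same kind. Its mean absolute value is at most $3H\sqrt T$.
- For the third, let $X_t$ be the Gram matrix of the first $t$ steps, so that $b_X\le b_{X_t}$. By (11) and Cauchy–Schwarz,
$$\mathbb E\sum_tP^\pi b_X(z_t)\le\mathbb E\sum_tb_{X_t}(z_{t+1})\le\sqrt{2dT\iota}.$$

Since $\Gamma_0\ge H$, we get $\mathbb E\,\Xi\le7\Gamma_0\sqrt{dT\iota}$. By Markov's inequality, $\Xi\le M/(8H)$ with probability at least $0.9$.

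Suppose that this holds and that the run is quick. Then $\sum_tF(s_{t+1})\ge M$, so $\Phi\ge M/2\ge1$ and $\Xi\le\Phi/(4H)$. Inequality (15) now gives (8).

### F.2 The induction step

Let $j\ge1$. For the analysis, play all $k$ rounds to the end, even if the level-$j$ run passes its own time limit. This changes nothing when that run is quick.

Call a round a *failure* if all its runs are quick, but there is no chain of length at least $(k/2)^{j-1}$ from its initial bracket to its final bracket.

*Step 1: a round fails with probability at most $1/4$.* Let $\psi(x)$ be the probability that a run of this round is not quick when its initial state has law $x^\top\mu$. The probability that all actual runs are quick while the ghost is not is at most
$$\mathbb E\big[\mathbb 1\{\text{runs }0,\dots,\tau-1\text{ are quick}\}\,\psi(x_\tau)\big]=\frac1{L-1}\sum_{e=2}^L\Pr(e\text{ is the first run that is not quick})\le\frac1{L-1}.$$
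By the induction hypothesis, the ghost is quick but lacks its chain with probability at most $0.1$.

If the ghost has its chain and the event of Lemma 3 holds, we may replace the last bracket of that chain by the output of Merge. The round is then not a failure. So the failure probability is at most
$$\frac1{L-1}+0.1+0.06\le\frac14.$$

*Step 2: concatenation.* The bound in Step 1 holds given all earlier rounds. By Hoeffding's inequality, more than $k/2$ rounds fail with probability at most $e^{-k/8}\le0.1$.

Suppose that the level-$j$ run is quick and that at most $k/2$ rounds fail. Brackets only tighten from round to round. Across any failed rounds that follow a successful one, we tighten the last bracket of its chain. The chains then concatenate into one of length at least $(k/2)^j$ that ends at the final bracket of the run.

This chain starts at some $B_0\subseteq B$, and we may replace $B_0$ by $B$. Indeed, the replacement adds the same nonnegative amount to $x^\top\mu F_{B_0}$ and to $x^\top\mu(F_{B_0}-F_{B_1})$, which preserves (8).

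*Step 3: the final bracket contains the closure.* Let $\overline Q'$ be the upper function of $B[\Gamma_jb_X]$. We claim that every upper iterate of every level-$j$ merge in this run is at least $\overline Q'$. This is true of the initial upper function.

If $\overline Q\ge\overline Q'$, then (7) and Lemma 1(a) show that the next upper estimate is at least
$$\mathcal T\overline Q'+\Gamma_jb_X\ge\overline Q'.$$
The other argument of the minimum in (4) is the initial upper function or an earlier iterate. This proves the claim, and the lower functions are symmetric.

We may therefore replace the last bracket of the chain by $B[\Gamma_jb_X]$. ∎

## G Proof of Lemma 5

Let $B_0\supseteq\dots\supseteq B_u$ be a chain, and let $x_i$ witness its $i$-th step. Put
$$v_i:=\mu(F_{B_{i-1}}-F_{B_i}),\qquad\Lambda_i:=T^{-2}I+\sum_{l\ge i}v_lv_l^\top,\qquad\Phi_i:=x_i^\top\mu F_{B_{i-1}}\ge1.$$
The measure $x_i^\top\mu$ is nonnegative, and the functions $F_{B_l}$ decrease with $l$. So the numbers $x_i^\top v_l$ for $l\ge i$ are nonnegative and sum to at most $\Phi_i$. It follows that
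$$x_i^\top\Lambda_ix_i\le1+\Phi_i^2\le2\Phi_i^2.$$
By (8), Cauchy–Schwarz and the matrix determinant lemma,
$$\frac1{32H^2\beta^2}\le\frac{(x_i^\top v_i)^2}{x_i^\top\Lambda_ix_i}\le v_i^\top\Lambda_i^{-1}v_i\le\log\frac{\det\Lambda_i}{\det\Lambda_{i+1}} .$$
Sum over $i$ and use $\|v_i\|\le2H\sqrt d$ to get
$$u\le32H^2\beta^2d\,\log(1+4uH^2T^2).$$
Since $\beta\le3H\iota$, this implies $u\le CdH^4\iota^3$, which is less than $D^{c_0}$ for large $c_0$. ∎
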